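# The Deterministic Cut Complexity of Lipschitz, Relaxed Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many cuts (support points of the values of the mapping) are needed to solve a multivalued variational inequality. The mapping is Lipschitz in the Hausdorff metric with constant $L$ and relaxed strongly monotone with modulus $\alpha<L$. Its values are compact and convex, and $D$ bounds their diameters and the initial residual. For fixed $L/\alpha$ and $R=D/\Delta\to\infty$, the dimension-free deterministic complexity of finding a $\Delta$-stationary point is of exact order $R^2/\ln R$. In the single-valued case $O(\ln R)$ cuts suffice. We also show that the bundle method of Nguyen, Strodiot and Nguyen uses $O(R^2)$ cuts when its stepsize is suitable and its tolerance is close enough to one, and that it can fail for smaller tolerances.

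**Keywords** Multivalued variational inequalities · Bundle methods · Oracle complexity · Multivalued contractions

**Mathematics Subject Classification** 90C33 · 90C60 · 47H04

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is closed and convex with nonempty interior, and $F$ assigns to each $x\in C$ a nonempty compact convex set $F(x)\subset\mathbb R^n$. The multivalued variational inequality is the equilibrium problem

$$(MVIP)\qquad \text{find } x^*\in C \text{ with } f(x^*,y)\ge0\ \ \forall y\in C,\qquad\text{where } f(x,y)=\max_{\xi\in F(x)}\langle \xi,y-x\rangle .$$

A bundle method sees this problem through subgradients of $f(x,\cdot)$. We therefore access $F$ by an oracle which, given $(x,u)\in C\times\mathbb R^n$, returns some maximizer $\xi$ of $\langle u,\cdot\rangle$ over $F(x)$. Each call yields one cut $\langle\xi,\cdot-x\rangle\le f(x,\cdot)$. A method must work whichever maximizers are returned.

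As in Nguyen, Strodiot and Nguyen [11], $x\in C$ is $\Delta$-*stationary* if $\partial_\Delta(f(x,\cdot)+\psi_C)(x)$ contains a vector of norm at most $\Delta$, where $\psi_C$ is the indicator function of $C$. This holds when $d(0,F(x)+N_C(x))\le\Delta$, where $N_C$ is the normal cone. For $C=\mathbb R^n$ it is equivalent to $d(0,F(x))\le\Delta$.

In [11], Theorem 10, problem (MVIP) is solved with one cut per iteration and no null step, for $F$ Lipschitz and strongly monotone. No bundle is needed because these hypotheses make $F$ single-valued, by a classical observation (see Kenderov [7]). Indeed, let $x\in\operatorname{int}C$, let $\xi,\xi'\in F(x)$, and put $u=\xi-\xi'$. Choose $\xi_s\in F(x+su)$ tending to $\xi'$ as $s\downarrow0$. Monotonicity gives $\langle\xi_s-\xi,u\rangle\ge0$, so $u=0$. Continuity then covers the boundary of $C$.

We ask how many cuts are needed when $F$ is truly multivalued. With $H$ the Hausdorff distance and $x^0\in C$ a given point, our assumptions are:

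(A1) $H(F(x),F(y))\le L\|x-y\|$ for all $x,y\in C$;

(A2) for all $x,y\in C$ and $\xi\in F(x)$, *some* $\xi'\in F(y)$ satisfies $\langle\xi'-\xi,y-x\rangle\ge\alpha\|y-x\|^2$;

(A3) $\operatorname{diam}F(x)\le D$ for all $x\in C$, and $d(0,F(x^0))\le D$.

The constants $0<\alpha<L$ and $D>0$ are known, and we put $R=D/\Delta$. We call (A2) relaxed strong monotonicity. It is the relaxed one-sided Lipschitz condition for $-F$ (see Donchev [4]). Conditions (A1) and (A2) hold for the convex hull of finitely many $\alpha$-strongly monotone, $L$-Lipschitz single-valued maps, as one sees by using the same convex weights at $x$ and $y$. In that case $f$ is a maximum of bifunctions covered by [11].

Beyn and Rieger [2], and Rieger and Weth [14] in Hilbert spaces, solve such inclusions without constraints at a linear rate when $L<2\alpha$. Each of their steps is a projection onto $F(x)$. Simulating projections by cuts, as in Gilbert's method [5], leads to bounds of order $R^2$, and this order cannot be improved for the approximation of a prescribed point by support points (see Jaggi [6]). That argument gives no lower bound for (MVIP), where any solution will do: for $F(x)=\alpha x+K$ on $\mathbb R^n$, one cut yields an exact solution. The lower bounds of nonsmooth optimization [10] do not apply either, since their operators violate (A1).

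Our main result is that, for fixed $L/\alpha$ and unrestricted dimension, the deterministic complexity under (A1)–(A3) is

$$\Theta\big(R^2/\ln R\big).$$

We know of no earlier polynomial lower bound, and no earlier $o(R^2)$ upper bound, for this class and oracle. Only oracle calls are counted, and the algorithm attaining the bound is not meant for practical use. We do not determine the best dependence on $L/\alpha$, nor the complexity in fixed dimension or for randomized methods.

Section 2 gives an algorithm for multivalued contractions, and Section 3 applies it to (MVIP). Section 4 proves the matching lower bound. Section 5 shows that the Bundle Algorithm of [11], suitably tuned, is within a factor $O(\ln R)$ of optimal.

## 2 A General Algorithm for Contractions

Let $T$ map $\mathbb R^n$ to nonempty compact convex subsets of $\mathbb R^n$, with

$$H(T(x),T(y))\le q\|x-y\|,\qquad \operatorname{diam}T(x)\le1,\qquad d(x^0,T(x^0))\le1, \tag{1}$$

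where $q<1$. In this section a call at $(x,u)$ returns a minimizer of $\langle u,\cdot\rangle$ over $T(x)$. Enlarging $q$ if necessary, we take $q\ge1/2$. Implied constants depend only on $q$.

We apply Nadler's iteration [9] to many points at once, reproducing each point as an average of oracle answers. If the answers have small variance, the averages are unusually accurate. If they have large variance, they allow us to spread the points further apart while hardly moving their mean. The total gain in spread is bounded because the values of $T$ are bounded. This use of a strictly convex potential is borrowed from the proof of Choquet's theorem (see [12]).

**Definition 1** A *cloud* is a family $Z=(z_1,\dots,z_m)$ of points lying in one value of $T$. Its mean, residual and spread are

$$\bar z=\frac1m\sum_i z_i,\qquad \rho(Z)=\max_i d(z_i,T(\bar z)),\qquad V(Z)=\frac1m\sum_i\|z_i-\bar z\|^2 .$$

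By convexity, $d(\bar z,T(\bar z))\le\rho(Z)$. Since $0\le V\le1$ on clouds and $\sqrt V$ is a seminorm, any two clouds satisfy

$$|V(Y)-V(Z)|\le2\max_i\|y_i-z_i\|. \tag{2}$$

Moreover, by (1),

$$y_1,\dots,y_m\in T(\bar z)\quad\Longrightarrow\quad\rho(Y)\le q\|\bar y-\bar z\|. \tag{3}$$

The averages are produced by a weighted, multi-point form of Welling's herding [15], which is itself a conditional gradient method [1].

**Averaging Procedure.** The data are a value $K$ of $T$, points $z_1,\dots,z_m$, a weight $\lambda\ge0$, and positive integers $n_1,\dots,n_b$ called block lengths.

*Step 1.* Set $s_1=\dots=s_m=0$. At all times, $s$ denotes $s_1+\dots+s_m$.

*Step 2.* For $j=1,\dots,b$, perform block $j$, which consists of $n_j$ sweeps. In a sweep, for $i=1,\dots,m$ in turn, obtain a minimizer $y$ of $\langle s+\lambda s_i,\cdot\rangle$ over $K$ and add $(y-z_i)/(mn_j)$ to $s_i$.

*Step 3.* Return $y_i=z_i+ms_i/b$ for $i=1,\dots,m$.

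Let $y_i^j$ be the mean of the answers for index $i$ in block $j$. During this block $ms_i$ increases by $y_i^j-z_i$. Hence $y_i=\frac1b\sum_jy_i^j\in K$ and $\bar y-\bar z=s/b$. We denote by $v_j$ the mean of $\|y-z_i\|^2$ over the $mn_j$ calls of block $j$.

**Lemma 1** *Suppose $d(z_i,K)\le\rho$ for all $i$. At the end of block $j$,*

$$A:=\Big(\|s\|^2+\lambda\sum_i\|s_i\|^2\Big)^{1/2}\le\sqrt{1+\lambda}\,\Big[j\rho+\Big(\sum_{l\le j}\frac{v_l}{mn_l}\Big)^{1/2}\Big].$$

*Proof.* Put $a=\sqrt{1+\lambda}$ and consider a call which adds $\omega(y-z_i)$ to $s_i$. Comparing $y$ with the point of $K$ nearest to $z_i$, we get

$$\langle s+\lambda s_i,y-z_i\rangle\le\rho\|s+\lambda s_i\|\le a\rho A .$$

So the new value $A_+$ satisfies

$$A_+^2\le A^2+2a\omega\rho A+a^2\omega^2\|y-z_i\|^2 .$$

Let $W$ and $Q$ be the running sums of $\omega$ and $\omega^2\|y-z_i\|^2$. If $A\le a(\rho W+\sqrt Q)$, then

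$$A_+^2/a^2\le(\rho W_++\sqrt Q)^2+Q_+-Q\le(\rho W_++\sqrt{Q_+})^2 .$$

By induction this bound always holds. After block $j$ we have $W=j$ and $Q=\sum_{l\le j}v_l/(mn_l)$. □

We now fix the parameters. Put $p=\sqrt q$ and $\lambda=1/q-1\in(0,1]$, so that $q\sqrt{1+\lambda}=p$. For a large integer $t$, let

$$m=t^4,\qquad N=t^{20},\qquad \ell=\Big\lceil\frac{11\ln t}{\ln(1/p)}\Big\rceil,\qquad b_k=\lceil \ell p^{\ell-k}\rceil\quad(1\le k\le\ell),$$

$$J=\sum_k b_k,\qquad n_j=\lceil t^{15+j/J}\rceil,\qquad g_j=\frac{mn_j}{N}\quad(1\le j\le J).$$

Since $J\le\ell+\ell/(1-p)=O(\ln t)$, the ratio $t^{1/J}$ is bounded away from $1$. Thus

$$b_k\le\ell,\qquad t^{-1}\le g_j\le1,\qquad \sum_{l\le j}n_l=O(n_j). \tag{4}$$

The lengths $n_1,\dots,n_J$ are dealt out in order to $\ell$ stages, stage $k$ receiving $b_k$ of them. Blocks keep their index $j$ in this list.

**General Algorithm.**

*Step 1.* Call the oracle at $(x^0,0)$ and let $Z$ consist of $m$ copies of the answer.

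*Step 2 (restoration).* Repeat the following $\ell$ times. Put $K=T(\bar z)$. For each $i$ separately, run the Averaging Procedure on $K$ with the single point $z_i$, weight $0$, and one block of length $t^{14}$. Replace $Z$ by the $m$ outputs.

*Step 3 (refinement).* For $k=1,\dots,\ell$, run the Averaging Procedure on $K=T(\bar z)$ with the whole cloud $Z$, weight $\lambda$, and the lengths of stage $k$, and replace $Z$ by the output. If some block $j$ ends with $v_j>g_j$, abandon its stage at once and go to Step 4. If all stages are completed, STOP and return $\bar z$.

*Step 4 (spreading).* Consider the clouds $Y$ in which each $y_i$ is one of the answers obtained for index $i$ in block $j$. Choose one maximizing $V(Y)-\sqrt t\,\|\bar y-\bar z\|$. Replace $Z$ by $Y$ and go to Step 2.

The analysis takes one lemma for each of the last three steps. In all of them, $t$ exceeds a threshold depending only on $q$.

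**Lemma 2** *If Step 2 starts from a cloud $Y$ with $\rho(Y)\le2$, it ends with a cloud $Z$ such that*

$$\rho(Z)=O(t^{-7}),\qquad V(Z)\ge V(Y)-\frac{2\rho(Y)}{1-q}-O(\ell t^{-7}).$$

*Proof.* Suppose the current residual is $\rho\le2$. Every answer is within $3$ of $z_i$. By Lemma 1, one repetition moves each point, and hence the mean, by at most $\rho+3t^{-7}$. By (3), the new residual is at most $q(\rho+3t^{-7})\le2$.

After $k$ repetitions the residual is therefore at most $q^k\rho(Y)+3t^{-7}/(1-q)$. As $q^\ell\le t^{-22}$, the first claim follows. Each point moves in total by at most $\rho(Y)/(1-q)+O(\ell t^{-7})$, and (2) gives the second claim. □

**Lemma 3** *Suppose Step 3 starts with residual $O(t^{-7})$.*

*(i) During Step 3 the residual remains $O(t^{-7})$, and the spread changes by $O(\ell t^{-3})$.*

*(ii) If the STOP occurs, the final residual is $O((N\ln N)^{-1/2})$.*

*Proof.* Let $\rho_k$ be the residual after $k$ completed stages. In a completed stage $k$, every block has $v_j/(mn_j)\le1/N$. So Lemma 1 gives, at the end of the stage,

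$$A/b_k\le\sqrt{1+\lambda}\,\big(\rho_{k-1}+(b_kN)^{-1/2}\big). \tag{5}$$

The mean moves by at most $A/b_k$. Hence, by (3),

$$\rho_k\le p\big(\rho_{k-1}+(b_kN)^{-1/2}\big). \tag{6}$$

Since $N^{-1/2}=t^{-10}$, this gives $\rho_k=O(t^{-7})$ uniformly in $k$. By (5), each point moves in one stage by at most $mA/(b_k\sqrt\lambda)=O(t^{-3})$. Together with (2), this proves (i).

For (ii), iterate (6), using $p^\ell\le t^{-11}$ and $b_k\ge\ell p^{\ell-k}$:

$$\rho_\ell\le t^{-11}\rho_0+(\ell N)^{-1/2}\sum_{k=1}^{\ell}p^{(\ell-k)/2}=O\big((N\ln N)^{-1/2}\big).\qquad\square$$

The next proof uses Maurey's sampling argument (see [13]). Randomness serves only to show that a good cloud exists.

**Lemma 4** *Suppose Step 4 is entered from block $j$, with current cloud $Z$ satisfying $\rho(Z)=O(t^{-7})$. Then the chosen cloud $Y$ has $\rho(Y)\le2$ and*

$$V(Y)-\sqrt t\,\|\bar y-\bar z\|\ge V(Z)+g_j-O(t^{-3/2}).$$

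*Proof.* Every answer is within $1+\rho(Z)\le2$ of $z_i$. Hence $v_j\le4$, and $\rho(Y)\le2$ by (3).

The abandoned stage has at most $\ell$ blocks, and those before $j$ passed the test. Also $mn_j\ge t^{19}$. By Lemma 1, at both ends of block $j$,

$$A\le\sqrt2\,\big[\ell\rho(Z)+(\ell/N+4t^{-19})^{1/2}\big]=O(\ell t^{-7}).$$

Since $y_i^j-z_i$ is the increment of $ms_i$ over this block and $\|s_i\|\le A/\sqrt\lambda$, we obtain

$$e:=\max_i\|y_i^j-z_i\|=O(\ell t^{-3}).$$

Now draw $y_1,\dots,y_m$ independently, each uniformly among the $n_j$ answers for its index. Then $\mathbb Ey_i=y_i^j$, and $y_i$ has variance at most $1$. Therefore

$$\mathbb E\|\bar y-\bar z\|^2\le e^2+1/m=O(t^{-4}).$$

Expanding $y_i-\bar z=(y_i-z_i)+(z_i-\bar z)$ and using $\|z_i-\bar z\|\le1$, we find

$$\mathbb E\,V(Y)=\frac1m\sum_i\mathbb E\|y_i-\bar z\|^2-\mathbb E\|\bar y-\bar z\|^2\ge V(Z)+v_j-2e-O(t^{-4}).$$

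Finally, $\sqrt t\,\mathbb E\|\bar y-\bar z\|=O(t^{-3/2})$ and $v_j>g_j$. The claimed inequality thus holds in expectation, and so it holds for a maximizer. □

**Theorem 1** *Assume (1). For all $t$ above a threshold depending only on $q$, the General Algorithm stops after $O(N)$ calls and returns a point $\bar z$ with*

$$d(\bar z,T(\bar z))=O\big((N\ln N)^{-1/2}\big).$$

*Proof.* The first answer is within $2$ of $x^0$, so the first cloud has residual at most $2$. By induction, the hypotheses of Lemmas 2–4 hold whenever the corresponding step is entered. The accuracy follows from Lemma 3(ii), and it remains to count the calls.

A *round* is one execution of Steps 2 and 3. By (4), a round ending with block $j$ uses

$$\ell mt^{14}+m\sum_{l\le j}n_l=O(mn_j)=O(Ng_j) \tag{7}$$

calls. Step 4 uses none.

Let $V_r$ be the spread at the end of Step 2 in round $r$. Suppose this round is interrupted at block $j$, and let $Z,Y$ be as in Lemma 4. For large $t$, (3) gives $2\rho(Y)/(1-q)\le\sqrt t\,\|\bar y-\bar z\|$. Applying Lemmas 2, 4 and 3(i) in this order, we get

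$$V_{r+1}\ge V(Y)-\sqrt t\,\|\bar y-\bar z\|-O(\ell t^{-7})\ge V_r+g_j-O(t^{-3/2})\ge V_r+g_j/2,$$

where the last inequality uses $g_j\ge1/t$.

Since $0\le V_r\le1$, the numbers $g_j$ of all interrupted rounds add up to at most $2$. These rounds are thus finite in number, and by (7) they use $O(N)$ calls in total. The last round also uses $O(N)$ calls. □

## 3 Application to Multivalued Variational Inequalities

For $0<\epsilon<2\alpha/L^2$, put $q_\epsilon=(1-2\epsilon\alpha+\epsilon^2L^2)^{1/2}<1$. The usual single-valued proof that $I-\epsilon F$ is a contraction does not apply, because (A1) and (A2) may be realized by different elements of $F(y)$. Support functions avoid this difficulty.

**Lemma 5** *Under (A1) and (A2), for all $x,y,z\in C$,*

$$H\big(x-\epsilon F(x),\,y-\epsilon F(y)\big)\le q_\epsilon\|x-y\|, \tag{8}$$

$$\epsilon\,[f(x,z)-f(x,y)-f(y,z)]\le q_\epsilon\|y-x\|\,\|z-y\|-\langle y-x,z-y\rangle. \tag{9}$$

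*Proof.* Fix a unit vector $u$ and let $\sigma(x)=\max_{\xi\in F(x)}\langle u,\xi\rangle$. By (A1), $\sigma$ is $L$-Lipschitz. Applying (A2) to a maximizer gives $\sigma(x+su)\ge\sigma(x)+\alpha s$ whenever $s>0$ and $x,x+su\in C$. Almost everywhere in $\operatorname{int}C$ we thus have $\|\nabla\sigma\|\le L$ and $\langle\nabla\sigma,u\rangle\ge\alpha$, whence $\|u-\epsilon\nabla\sigma\|\le q_\epsilon$. It follows that

$$x\mapsto\langle u,x\rangle-\epsilon\sigma(x)=\min\{\langle u,v\rangle: v\in x-\epsilon F(x)\}$$

is $q_\epsilon$-Lipschitz on $C$. As $u$ is arbitrary and the sets are compact and convex, (8) follows.

For (9) we may assume $z\ne y$, and we take $u=(z-y)/\|z-y\|$. By subadditivity of support functions, the left side is at most $\epsilon\|z-y\|(\sigma(x)-\sigma(y))$. The Lipschitz bound just proved gives $\epsilon(\sigma(x)-\sigma(y))\le q_\epsilon\|y-x\|-\langle u,y-x\rangle$. □

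**Theorem 2** *There are constants $c_1,R_0$, depending only on $L/\alpha$, and a deterministic method with the following property. Under (A1)–(A3), if $R=D/\Delta\ge R_0$, the method finds a $\Delta$-stationary point of (MVIP) with at most $c_1R^2/\ln R$ calls.*

*Proof.* Let $\epsilon=\alpha/L^2$, let $P_C$ be the projection onto $C$, and put

$$T(z)=P_Cz-\epsilon F(P_Cz).$$

By (8), $T$ is $q_\epsilon$-Lipschitz on $\mathbb R^n$, with $q_\epsilon^2=1-\alpha^2/L^2$. One call for $F$ at $(P_Cz,u)$ gives a minimizer of $\langle u,\cdot\rangle$ over $T(z)$. By (A3), conditions (1) hold when $\epsilon D$ is taken as the unit of length.

For large $R$ we can choose $N=t^{20}=O(R^2/\ln R)$ so that the error in Theorem 1 is at most $1/R$. We obtain $z$ with $d(z,T(z))\le\epsilon\Delta$. Let $x=P_Cz$. Then some $\xi\in F(x)$ satisfies $\|\xi+(z-x)/\epsilon\|\le\Delta$, and $(z-x)/\epsilon\in N_C(x)$. So $x$ is $\Delta$-stationary. □

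## 4 A Lower Bound

We use a resisting oracle in the sense of Nemirovsky and Yudin [10]. Each answer is obtained from the best earlier one by adding a new orthogonal component, whose squared length is proportional to the age of that earlier answer. Write $h_N=1+\frac12+\dots+\frac1N$.

**Theorem 3** *Let $0<\alpha<L$, $D>0$, $N\ge1$, $n\ge3N+1$, $C=\mathbb R^n$ and $x^0=0$. For every deterministic method making at most $N$ calls, there are a mapping $F$ satisfying (A1)–(A3) and an oracle for $F$ such that the output $\hat x$ satisfies*

$$d(0,F(\hat x))\ge\frac{(1-\alpha/L)\,D}{16\sqrt{Nh_N}} .$$

*Proof.* Replacing $F$ by $cF(\cdot/c)$ with $c>0$ preserves $\alpha$ and $L$, so we may take $D=2$. We may also assume that the method makes exactly $N$ distinct queries. Put $\kappa=(L+\alpha)/2$ and $\tau=(L-\alpha)/2$.

*(1) The answers.* Let $z_0=0$. On receiving the $k$th query $(x_k,u_k)$, choose $j(k)\in\{0,\dots,k-1\}$ maximizing $\langle u_k,z_j\rangle$. Choose also a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$, to $u_1,\dots,u_k$ and to $e_1,\dots,e_{k-1}$. Set

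$$z_k=z_{j(k)}+\sqrt{\frac{k-j(k)}{N}}\;e_k,$$

and answer $\kappa x_k+z_k$. By induction, $\|z_k\|^2=k/N$, and $z_k$ is a nonnegative combination of $e_1,\dots,e_k$.

*(2) The mapping.* Once $\hat x$ is known, choose a unit vector $e_0$ orthogonal to $\hat x$ and to all $u_k$ and $e_k$, $1\le k\le N$. Define

$$G_k(x)=\kappa x+z_k+\min\{\tau\|x-x_k\|,1\}\,e_0,\qquad F(x)=\operatorname{conv}\{G_1(x),\dots,G_N(x)\}.$$

Each $G_k$ is $\kappa I$ plus a $\tau$-Lipschitz map, so it is $\alpha$-strongly monotone and $L$-Lipschitz. Hence (A1) and (A2) hold. Also $\operatorname{diam}F(x)\le\sqrt3$ and $d(0,F(0))\le\sqrt2$, which gives (A3).

The $k$th answer equals $G_k(x_k)$. Since $u_k\perp e_0$, this answer is valid provided that $\langle u_k,z_i\rangle\le\langle u_k,z_k\rangle$ for all $i$. For $i\le k$, this follows from the choice of $j(k)$ and from $e_k\perp u_k$. For $i>k$, we have $\langle u_k,z_i\rangle=\langle u_k,z_{j(i)}\rangle$, and induction on $i$ applies. At all other queries the oracle may return any maximizer.

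*(3) The residual.* Let $\xi=\sum_k\pi_kG_k(\hat x)$ be a convex combination, and put $r=\|\xi\|$. The claimed bound is less than $1/2$, so assume $r<1/2$. The component of $\xi$ along $e_0$ gives

$$\sum_k\pi_k\min\{\tau\|\hat x-x_k\|,1\}\le r .$$

The indices with $\tau\|\hat x-x_k\|\le2r$ therefore carry weight at least $1/2$. Let $i$ be the smallest of them, so that $\sum_{k\ge i}\pi_k\ge1/2$.

Let $P$ be the orthogonal projection onto $\operatorname{span}\{e_i,\dots,e_N\}$. Since $Px_i=0$, we have $\|P\hat x\|\le2r/\tau$. Thus

$$\Big\|\sum_k\pi_kPz_k\Big\|=\|P\xi-\kappa P\hat x\|\le r+\frac{2\kappa r}{\tau}\le\frac{4Lr}{L-\alpha}. \tag{10}$$

On the other hand, $\|Pz_k\|^2\ge(k-i+1)/N$ for $k\ge i$. This is immediate if $j(k)<i$. Otherwise it follows by induction from $\|Pz_k\|^2=\|Pz_{j(k)}\|^2+(k-j(k))/N$. The vectors $Pz_k$ have nonnegative mutual inner products, so the Cauchy–Schwarz inequality yields

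$$\Big\|\sum_k\pi_kPz_k\Big\|^2\ge\frac1N\sum_{k\ge i}\pi_k^2\,(k-i+1)\ge\frac{\big(\sum_{k\ge i}\pi_k\big)^2}{Nh_N}\ge\frac1{4Nh_N}.$$

Combined with (10), this gives $r\ge(1-\alpha/L)/(8\sqrt{Nh_N})$, which is the claim for $D=2$. □

Since $h_N\le1+\ln N$, Theorems 2 and 3 give our main result.

**Theorem 4** *Fix $0<\alpha<L$, and let $R=D/\Delta$ be large. The least number of calls with which a deterministic method can guarantee a $\Delta$-stationary point, for all problems satisfying (A1)–(A3) in all dimensions, is $\Theta(R^2/\ln R)$. The constants depend only on $L/\alpha$. The lower bound already holds for $C=\mathbb R^n$ with any $n\ge R^2$.*

**Remark 1** Take $\alpha=1-q$, $L=1+q$ and $D=1$ in Theorem 3. For the mapping constructed there, $T=I-F$ satisfies (1). Hence the order in Theorem 1 is also optimal, among dimension-free deterministic methods, for every $q\in(0,1)$.

## 5 Application to the Bundle Algorithm

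We recall the Bundle Algorithm of [11], with auxiliary function $\frac12\|\cdot\|^2$, constant stepsize $\epsilon$ and tolerance $\mu\in(0,1)$. At a center $x=x^k$, the first model is $\bar f^1=\langle\xi,\cdot-x\rangle$, where $\xi$ is the answer at $(x,0)$. Starting from $i=1$, the algorithm proceeds as follows.

*Step 1.* Compute the minimizer $y^i$ of $\bar f^i+\|\cdot-x\|^2/(2\epsilon)$ over $C$, and put

$$\gamma^i=(x-y^i)/\epsilon,\qquad w^i=-\bar f^i(y^i),\qquad l^i=-w^i+\langle\gamma^i,\cdot-y^i\rangle .$$

If $\|\gamma^i\|\le\Delta$ and $w^i-\epsilon\|\gamma^i\|^2\le\Delta$, STOP.

*Step 2.* Obtain the answer $\xi^i$ at $(x,y^i-x)$. If $f(x,y^i)\le-\mu w^i$, restart from the center $x^{k+1}=y^i$ (serious step).

*Step 3.* Otherwise choose a piecewise linear convex $\bar f^{i+1}$ with $\max\{l^i,\langle\xi^i,\cdot-x\rangle\}\le\bar f^{i+1}\le f(x,\cdot)$ on $C$, and return to Step 1 with $i+1$ (null step).

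Optimality of $y^i$ gives $l^i\le\bar f^i\le f(x,\cdot)$ on $C$. Hence $x$ is $\Delta$-stationary when the STOP occurs. The count of null steps below follows the standard argument from convex minimization (Kiwiel [8]; see also [3]). For the serious steps, inequality (9) takes the place of an objective function.

**Theorem 5** *Assume (A1)–(A3), $0<\epsilon<2\alpha/L^2$, $(1+q_\epsilon)/2<\mu<1$ and $0<\Delta\le\min\{D,1/\epsilon\}$. Then the Bundle Algorithm started at $x^0$ stops after $O(R^2)$ calls, with a constant depending only on $\alpha,L,\epsilon,\mu$.*

*Proof.* Let $E^i=w^i-\epsilon\|\gamma^i\|^2/2$, the negative of the optimal value in Step 1. From $l^i(x)\le0$ we get

$$\epsilon\|\gamma^i\|^2\le w^i\le2E^i\le2w^i. \tag{11}$$

In particular, the algorithm stops as soon as $w^i\le\epsilon\Delta^2$.

*(1) Serious steps.* Let $w_k$ be the value of $w^i$ at the serious step from $x^k$. For two consecutive serious steps, put $a=x^{k+1}-x^k$ and $b=x^{k+2}-x^{k+1}$. Evaluate at $x^{k+2}$ the last function $l^i$ built at $x^k$, and apply (9):

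$$-\epsilon w_k-\langle a,b\rangle\le\epsilon f(x^k,x^{k+2})\le-\epsilon\mu(w_k+w_{k+1})+q_\epsilon\|a\|\|b\|-\langle a,b\rangle .$$

By (11), $\|a\|\|b\|\le\epsilon(w_k+w_{k+1})/2$. Therefore

$$w_{k+1}\le\theta w_k,\qquad\theta=\frac{2-2\mu+q_\epsilon}{2\mu-q_\epsilon}<1. \tag{12}$$

*(2) Null steps.* For $\nu\in[0,1]$ we have $\bar f^{i+1}\ge(1-\nu)l^i+\nu\langle\xi^i,\cdot-x\rangle$ on $C$. Adding the proximal term and minimizing the right side over $\mathbb R^n$ gives

$$E^{i+1}\le E^i-\nu\big(f(x,y^i)+w^i\big)+\frac{\epsilon\nu^2}{2}\|\xi^i-\gamma^i\|^2. \tag{13}$$

Taking $\nu=0$ shows that $E^i\le E^1\le\frac\epsilon2\max_{\xi\in F(x)}\|\xi\|^2$. Thus $w_0\le4\epsilon D^2$ by (A3), and then $\|x^{k+1}-x^k\|\le2\epsilon D\theta^{k/2}$ by (11) and (12). By (A1), all elements of all the sets $F(x^k)$ have norm at most

$$M=2D+\frac{2\epsilon LD}{1-\sqrt\theta}.$$

Consequently $E^i\le\epsilon M^2/2$ and $\|\gamma^i\|\le M$.

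At a null step, $f(x,y^i)+w^i>(1-\mu)E^i$. With $\nu=(1-\mu)E^i/(4\epsilon M^2)$, inequality (13) gives

$$E^{i+1}\le E^i-(E^i)^2/B,\qquad B=8\epsilon M^2/(1-\mu)^2 .$$

Since $E^1\le B$, it follows that $E^i\le B/i$, and so $w^i\le2B/i$.

*(3) Total count.* The serious step from $x^k$ takes at most $2B/w_k$ iterations, and $w_k>\epsilon\Delta^2$. By (12), there are finitely many serious steps, and these bounds sum to at most $2B/((1-\theta)\epsilon\Delta^2)$. The last center takes at most $1+2B/(\epsilon\Delta^2)$ iterations. There are at most two calls per iteration, and $B=O(D^2)$. □

For $\epsilon=\alpha/L^2$, the condition on $\mu$ holds whenever $0<1-\mu\le\alpha^2/(4L^2)$. Our last result shows that a restriction of this order is necessary, and that shorter steps do not remove it.

**Proposition 1** *Let $0<\mu\le1-2\alpha^2/L^2$ and $0<\epsilon<2\alpha/L^2$. On $C=\mathbb R^2$ there are a point $x^0$, a mapping $F$ satisfying (A1)–(A3) for some $D$, and an oracle with the following property. For all small $\Delta$, the Bundle Algorithm makes infinitely many serious steps, and $d(0,F(x^k))$ is a positive constant.*

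*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $\beta=\sqrt{L^2-\alpha^2}$, $\zeta=\alpha+\mathrm i\beta$ and $s=\beta/(1+\mu)$. Since $\epsilon s/2<\alpha/L$, there is $v$ with $|v|=s$, $\operatorname{Re}v=\epsilon s^2/2$ and $\operatorname{Im}v>0$. It satisfies $|1-\epsilon v|=1$.

The angle between $v$ and $\zeta$ is at most $\arcsin(\alpha/L)$, so $\langle\zeta,v\rangle\ge\beta s$. The assumption on $\mu$ is equivalent to $\alpha^2\le(1-\mu^2)s^2$. Hence $r=|v-\zeta|$ satisfies

$$r^2\le\alpha^2+(\beta-s)^2=\alpha^2+\mu^2s^2\le s^2 .$$

Let $F(x)$ be the closed disc with center $\zeta x$ and radius $r$, and let $x^0=1$. Then (A1)–(A3) hold with $D=2L$.

If $|x|=1$, then $vx\in F(x)$, and we let the oracle return $vx$ at $(x,0)$. This gives $y^1=(1-\epsilon v)x$, $\|\gamma^1\|=s$, $w^1=\epsilon s^2$ and

$$f(x,y^1)=\epsilon\big(rs-\langle\zeta,v\rangle\big)\le-\epsilon s(\beta-s)=-\mu w^1 .$$

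For $\Delta<s$, every step is therefore serious and the centers remain on the unit circle. There $d(0,F(x))=L-r>0$. □
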